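# A Short Proof of Optimal Consensus with Directed Communication Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Shi, Johansson and Hong proved that a continuous-time consensus-plus-projection rule brings a group of agents to agreement within the intersection of their closed convex solution sets. The hypotheses are that this intersection is nonempty, the weights lie between two positive constants, and the switching digraph has a dwell time and is uniformly jointly strongly connected. We give a short, self-contained proof under the same hypotheses. Following one affine function along the trajectory bounds disagreement and infeasibility together, and shows that all agents converge to a single optimal point. The intersection may be unbounded. The proof needs no nonsmooth analysis, Barbalat-type argument or robust consensus theorem.**

***Index Terms*— Optimal consensus, convex intersection, switching digraphs, multi-agent systems**

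## I. INTRODUCTION

Agreement through local averaging is a basic mechanism of multi-agent coordination. It does not require a network that is connected at every instant. Connectivity of the links collected over time windows of a fixed length is enough [1], [2], [3].

Distributed optimization asks, in addition, that the agreed value be optimal. In [4], Shi, Johansson and Hong studied agents that move toward their neighbors and toward their own convex solution sets. Their Theorem 3.1 states that the agents reach an optimal consensus if the sets have a common point and the graph is uniformly jointly strongly connected, given a dwell time and uniform bounds on the weights. The proof has three main stages. The agents' distances to the intersection are shown to have a common limit, the projection terms are shown to vanish, and consensus is then recovered by treating those terms as disturbances. The first and third stages each propagate an estimate through the network.

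Later treatments also proceed in stages. In the journal version [5], the intersection is assumed bounded, and set convergence and consensus are proved separately. In [6, Theorem 16], Proskurnikov and Cao gave the shortest earlier derivation known to us, for more general weights and again for a bounded intersection. It rests on their dichotomy theorem for Laplacian differential inequalities, a Barbalat-type argument, and the robust consensus results of [7]. In [8], a similar route gives convergence to a common point for a rule with approximate projections. In [9], affine solution sets are treated using the largest distance to a fixed solution; the monograph [10] reviews this for fixed undirected graphs.

In discrete time, projected consensus was introduced in [11] and analyzed through absolute probability sequences in [12]. The work closest in spirit to ours is that of Fullmer and Morse [13]. They use strict convexity of the norm to show that the largest distance to a solution strictly decreases over a long enough window, unless the agents already agree on a solution. They then apply a convergence theorem for finite families of paracontractions [14], which restricts their weights to a finite set.

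Our aim is to prove the theorem of [4] in one stage. We show that if the largest distance to an optimal point decreases little over a window, then one point is close to every agent and to every solution set (Proposition 4.1). The two preparatory lemmas are standard in nature and are proved here in a few lines each. Our contribution is the affine function (10) and the estimate (9) that it yields.

Section II describes the model. Section III states the theorem and proves the two lemmas. Section IV derives the estimate and the theorem, and Section V concludes.

## II. PROBLEM FORMULATION

This section recalls the setting of [4]. The agents in $\mathcal V=\{1,\dots,N\}$ have states $x_i\in\mathbb R^m$ and dynamics

$$\dot x_i=u_i,\qquad i\in\mathcal V. \tag{1}$$

They are to agree on a solution of

$$\min_{z\in\mathbb R^m}\ \sum_{i=1}^N f_i(z), \tag{2}$$

where only agent $i$ knows $f_i$. Write $\mathcal S_i$ for the set of minimizers of $f_i$.

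**Assumption 1.** Each $\mathcal S_i$ is closed and convex, and $\mathcal S_0=\bigcap_{i=1}^N\mathcal S_i$ is nonempty.

Under this assumption, $\mathcal S_0$ is the solution set of (2).

*Remark 2.1:* Closedness is implicit in [4], where the projector onto $\mathcal S_i$ is part of the control law. None of the sets is assumed bounded.

### A. Communication Network Model

Communication follows a digraph $\mathcal G_{\sigma(t)}=(\mathcal V,\mathcal E_{\sigma(t)})$ without self-loops. The signal $\sigma$ is piecewise constant, and its switching times are at least $\tau_D>0$ apart (the *dwell time*). Agent $i$ hears from the agents in $N_i(\sigma(t))=\{j:(j,i)\in\mathcal E_{\sigma(t)}\}$.

Let $\mathcal G([t_1,t_2))$ be the digraph of all arcs present at some time in $[t_1,t_2)$. The network is *uniformly jointly strongly connected* (UJSC) if, for some $T>0$, all the digraphs $\mathcal G([t,t+T))$, $t\ge0$, are strongly connected.

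### B. Distributed Control Law

Let $|\cdot|$ be the Euclidean norm, $|v|_K$ the distance from $v$ to a set $K$, and $\mathcal P_i(v)$ the point of $\mathcal S_i$ nearest to $v$. The projector onto a nonempty closed convex set is 1-Lipschitz and fixes that set [15, Ch. 4]. In particular,

$$|\mathcal P_i(v)-z|\le|v-z|,\qquad v\in\mathbb R^m,\ z\in\mathcal S_0. \tag{3}$$

With $x=(x_1,\dots,x_N)$ and continuous weights $a_{ij}(x,t)$, the control law of [4] gives the closed loop

$$\dot x_i=\sum_{j\in N_i(\sigma(t))}a_{ij}(x,t)(x_j-x_i)+\mathcal P_i(x_i)-x_i,\qquad i\in\mathcal V. \tag{4}$$

**Assumption 2.** For some constants $a_*$ and $a^*$, we have $0<a_*\le a_{ij}(x,t)\le a^*$ for all $i,j,x,t$.

A *trajectory* is a maximal continuous, piecewise $C^1$ solution of (4) starting at time $0$. Relations involving derivatives are understood away from the switching times. Trajectories exist by Peano's theorem, and uniqueness is not needed. Lemma 3.1 below shows that they are bounded, so they are defined for all $t\ge0$.

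*Definition 2.1:* System (4) achieves a *global optimal consensus* if every trajectory satisfies $|x_i(t)|_{\mathcal S_0}\to0$ and $x_i(t)-x_j(t)\to0$ as $t\to\infty$, for all $i,j\in\mathcal V$.

## III. MAIN RESULT

This section states the theorem and prepares its proof.

**Theorem 3.1:** Let Assumptions 1 and 2 hold, and let $\mathcal G_{\sigma(t)}$ be UJSC with dwell time $\tau_D>0$. Then for every trajectory of (4) there is a point $z_*\in\mathcal S_0$ such that $x_i(t)\to z_*$ for all $i\in\mathcal V$. In particular, system (4) achieves a global optimal consensus.

The last sentence is Theorem 3.1 of [4]. From now on we assume these hypotheses and fix a trajectory.

We first rewrite (4) with nonnegative coefficients. For $j\ne i$, set $w_{ij}(t)=a_{ij}(x(t),t)$ if $j\in N_i(\sigma(t))$, and $w_{ij}(t)=0$ otherwise. Set

$$\lambda=1+(N-1)a^*,\qquad w_{ii}=(N-1)a^*-\sum_{j\ne i}w_{ij}\ge0.$$

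Then

$$\dot x_i+\lambda x_i=\sum_{j=1}^N w_{ij}x_j+\mathcal P_i(x_i),\qquad \lambda=\sum_{j=1}^N w_{ij}+1. \tag{5}$$

Hence every affine map $h$ on $\mathbb R^m$, scalar or vector valued, satisfies

$$\frac{d}{dt}\Big[e^{\lambda t}h(x_i)\Big]=e^{\lambda t}\Big[\sum_{j=1}^N w_{ij}\,h(x_j)+h(\mathcal P_i(x_i))\Big]. \tag{6}$$

Indeed, the first identity in (5) gives (6) for linear $h$, and the second gives it for constant $h$.

The first lemma says that a ball centered in $\mathcal S_0$ retains the agents once it contains them all. For affine solution sets it appears in [9].

**Lemma 3.1:** For every $z\in\mathcal S_0$, the radius $R_z(t)=\max_i|x_i(t)-z|$ is nonincreasing.

*Proof:* Let $\rho$ be the maximum of $R_z$ on an interval $[s,s']$, say $\rho=|x_i(t)-z|$ with $t\in[s,s']$. By (3), all the points $x_j$ and $\mathcal P_j(x_j)$ stay within distance $\rho$ of $z$ on this interval. Integrating (6) over $[s,t]$ with $h(v)=v-z$ and taking norms gives

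$$e^{\lambda t}\rho\le e^{\lambda s}R_z(s)+(e^{\lambda t}-e^{\lambda s})\rho .$$

Thus $R_z(s')\le\rho\le R_z(s)$. □

Next, put

$$T_0=T+2\tau_D,\qquad c=\min\{1,a_*\tau_D\}.$$

By the dwell time, each arc of $\mathcal G([s+\tau_D,s+\tau_D+T))$ is present throughout a subinterval of $[s,s+T_0]$ of length $\tau_D$. So, for every $s\ge0$,

$$\text{the arcs }(j,i)\text{ with }\int_s^{s+T_0}w_{ij}(t)\,dt\ge c\ \text{ form a strongly connected digraph on }\mathcal V. \tag{7}$$

The second lemma is the familiar spreading argument of consensus theory (cf. [1], [2], [3]). It is the only place where connectivity is used.

**Lemma 3.2:** Let $s\ge0$, and let $y_1,\dots,y_N$ be nonnegative, continuous, piecewise $C^1$ functions on $[s,\infty)$ with $\dot y_i\ge\sum_j w_{ij}y_j$. Then

$$\min_i y_i\big(s+(N-1)T_0\big)\ge c^{N-1}\max_i y_i(s). \tag{8}$$

*Proof:* Let $M=\max_i y_i(s)$, $s_r=s+rT_0$, and $I_r=\{i: y_i(s_r)\ge c^rM\}$. The set $I_0$ is nonempty. Each $y_i$ is nondecreasing and $c\le1$, so $I_r\subseteq I_{r+1}$. If $I_r\ne\mathcal V$, then (7) provides $j\in I_r$ and $i\notin I_r$ with

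$$y_i(s_{r+1})\ge\int_{s_r}^{s_{r+1}}w_{ij}y_j\,dt\ge c\,y_j(s_r)\ge c^{r+1}M,$$

so $i\in I_{r+1}$. The sets therefore grow at each step until they equal $\mathcal V$, and $I_{N-1}=\mathcal V$. □

## IV. SET CONVERGENCE AND CONSENSUS

This section proves one estimate that gives both parts of Definition 2.1. The idea is that an agent's state is a weighted average of earlier states and projections, all lying in one ball. Such an average can be near the boundary sphere only if most of its weight lies near one point.

**Proposition 4.1:** Let $z\in\mathcal S_0$ and $s\ge0$. Let $p=x_k(s+NT_0)$ be the position of an agent $k$ farthest from $z$ at time $s+NT_0$. Then, with $C=c^{1-N}e^{\lambda NT_0}$,

$$|x_i(s)-p|^2+T_0\,|p|_{\mathcal S_i}^2\le C\big(R_z(s)^2-R_z(s+NT_0)^2\big),\qquad i\in\mathcal V. \tag{9}$$

*Proof:* Define

$$h(v)=|v-p|^2+R_z(s)^2-|v-z|^2. \tag{10}$$

The terms quadratic in $v$ cancel, so $h$ is affine. On the ball $|v-z|\le R_z(s)$ we have $h(v)\ge|v-p|^2$. By Lemma 3.1 and (3), this ball contains $x_i(t)$ and $\mathcal P_i(x_i(t))$ for all $t\ge s$. Since $\mathcal P_i(x_i(t))\in\mathcal S_i$, it follows that

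$$h(x_i(t))\ge|x_i(t)-p|^2,\qquad h\big(\mathcal P_i(x_i(t))\big)\ge|p|_{\mathcal S_i}^2,\qquad t\ge s.$$

The functions $y_i(t)=e^{\lambda(t-s)}h(x_i(t))$ are therefore nonnegative on $[s,\infty)$, and (6) gives

$$\dot y_i\ge\sum_{j=1}^N w_{ij}y_j+|p|_{\mathcal S_i}^2. \tag{11}$$

Integrate (11) over $[s,s+T_0]$, dropping the nonnegative sum, and then apply Lemma 3.2 from time $s+T_0$:

$$|x_i(s)-p|^2+T_0|p|_{\mathcal S_i}^2\le y_i(s+T_0)\le c^{1-N}y_k(s+NT_0)=C\,h(p).$$

Finally, $h(p)=R_z(s)^2-R_z(s+NT_0)^2$ by the choice of $p$. □

The theorem now follows by the usual argument for Fejér monotone sequences (cf. [15, Ch. 5], [13, Lemma 3]).

*Proof of Theorem 3.1:* Fix $z\in\mathcal S_0$, and let $p_n$ be the point given by Proposition 4.1 for $s=n\in\mathbb N$. By Lemma 3.1, $R_z$ has a finite limit, so the right side of (9) tends to zero. Thus

$$x_i(n)-p_n\to0,\qquad |p_n|_{\mathcal S_i}\to0,\qquad i\in\mathcal V.$$

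Since $|p_n-z|\le R_z(0)$, a subsequence of $(p_n)$ converges to some point $z_*$. Each $\mathcal S_i$ is closed, so $z_*\in\mathcal S_0$. Along the same subsequence, $R_{z_*}(n)\to0$. By Lemma 3.1, $R_{z_*}$ is nonincreasing, and hence $R_{z_*}(t)\to0$ as $t\to\infty$. □

*Remark 4.1:* Proposition 4.1 replaces all three stages of the arguments in [4] and [6]. We never have to show beforehand that the agents become equidistant from $\mathcal S_0$, that the projection terms vanish, or that consensus survives vanishing disturbances. The projection term enters (11) with a favorable sign, so it need not be treated as a disturbance. An estimate passes through the network only once, in Lemma 3.2, and it carries no error terms.

*Remark 4.2:* A common limit point is also asserted in [4, Remark 2.4]. There it is inferred from $\dot x_i\to0$, which does not by itself imply convergence. Theorem 3.1 confirms the assertion.

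*Remark 4.3:* The dwell time and the lower bound $a_*$ serve only to establish (7). With absolutely continuous functions and derivatives taken almost everywhere, the same proof applies to all bounded, measurable, nonnegative weights that satisfy (7) for some $T_0>0$ and $c\in(0,1]$. This is the uniformly strongly connected case of [6, Theorem 16], here without a boundedness assumption on $\mathcal S_0$. The results of [5] and [6] for bidirectional or cut-balanced graphs without a uniform window are separate theorems, which we do not address.

## V. CONCLUSIONS

We have reproved the optimal consensus theorem of Shi, Johansson and Hong for uniformly jointly strongly connected digraphs, under its original assumptions. One affine function turns the dynamics into a linear differential inequality for nonnegative functions. That inequality bounds disagreement and infeasibility by the decrease of a monotone squared radius, and convergence to a common optimal point follows.

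## REFERENCES

[1] J. Tsitsiklis, D. Bertsekas, and M. Athans. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. *IEEE Trans. Automatic Control*, vol. 31, 803–812, 1986.

[2] A. Jadbabaie, J. Lin, and A. S. Morse. Coordination of groups of mobile autonomous agents using nearest neighbor rules. *IEEE Trans. Automatic Control*, vol. 48, 988–1001, 2003.

[3] L. Moreau. Stability of continuous-time distributed consensus algorithms. arXiv:math/0409010, 2004.

[4] G. Shi, K. H. Johansson, and Y. Hong. Multi-agent systems reaching optimal consensus with directed communication graphs. *Proc. American Control Conference*, San Francisco, 2011.

[5] G. Shi, K. H. Johansson, and Y. Hong. Reaching an optimal consensus: dynamical systems that compute intersections of convex sets. *IEEE Trans. Automatic Control*, vol. 58, 2013. arXiv:1112.1333.

[6] A. V. Proskurnikov and M. Cao. Differential inequalities in multi-agent coordination and opinion dynamics modeling. *Automatica*, vol. 85, 2017. Theorem numbers refer to arXiv:1610.03373.

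[7] G. Shi and K. H. Johansson. Robust consensus for continuous-time multiagent dynamics. *SIAM J. Control Optim.*, vol. 51, 2013.

[8] Y. Lou, Y. Hong, and S. Wang. Distributed continuous-time approximate projection protocols for shortest distance optimization problems. arXiv:1503.04904, 2015.

[9] G. Shi, B. D. O. Anderson, and U. Helmke. Network flows that solve linear equations. *IEEE Trans. Automatic Control*, vol. 62, 2017. arXiv:1510.05176.

[10] L. Wang and G. Shi. *Distributed Flow Computing*. arXiv:2612.34330, 2026.

[11] A. Nedić, A. Ozdaglar, and P. A. Parrilo. Constrained consensus and optimization in multi-agent networks. *IEEE Trans. Automatic Control*, vol. 55, 922–938, 2010.

[12] A. Nedić and J. Liu. Lyapunov approach to consensus problems. arXiv:1407.7585, 2014.

[13] D. Fullmer and A. S. Morse. A distributed algorithm for computing a common fixed point of a finite family of paracontractions. *IEEE Trans. Automatic Control*, vol. 63, 2018. Lemma numbers refer to arXiv:1703.05233.

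[14] L. Elsner, I. Koltracht, and M. Neumann. Convergence of sequential and asynchronous nonlinear paracontractions. *Numerische Mathematik*, vol. 62, 1992.

[15] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. New York: Springer, 2011.
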